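\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,times}
\usepackage[noadjust]{cite}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Fq}{\mathbb{F}_{q}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\SER}{SER}
\DeclareMathOperator{\qEC}{qEC}
\DeclareMathOperator{\BSC}{BSC}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{A polar kernel equalizes the SER under the SC decoder if and only if it is transitive}
\author{Claude}
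\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We say that an invertible $\ell\times\ell$ kernel over $\Fq$ equalizes the symbol error rate (SER) if all codeword symbols have the same SER under successive cancellation (SC) decoding with uniform tie-breaking, for every $\Fq$-symmetric channel, every length $\ell^m$, and every information set that is closed under increasing digits. Li, Ye and Hu proved this property for their $2\times2$ kernel. We prove that an arbitrary kernel has it if and only if the common monomial automorphism group of its nested codes is transitive. This covers Reed--Solomon kernels on subgroups, and it rules out every binary kernel whose size is not a power of two. For the $2\times2$ kernel we also determine how much multiplicative channel symmetry is needed, and we show that every information set that is not closed gives unequal SERs on some erasure channel. Finally, we exhibit binary polar codes of rate close to $1/2$ for which systematic encoding increases the bit error rate on binary symmetric channels with small noise.
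\end{abstract}

\section{Introduction}

Ar{\i}kan's polar codes \cite{Arikan09} achieve the capacity of binary-input symmetric channels with the successive cancellation (SC) decoder. The construction was later extended from the original $2\times2$ kernel to larger kernels \cite{Korada10} and to arbitrary finite fields \cite{Mori14}. Larger kernels, and Reed--Solomon kernels in particular, can make the block error probability decay much faster.

This paper is about how the errors of the SC decoder are spread over the codeword. Geiselhart et al.\ \cite[Theorem 2]{Geiselhart21} showed that lower-triangular affine permutations commute with SC decoding of binary decreasing monomial codes. Li, Ye and Hu \cite{LYH22} noticed that this gives all codeword bits the same bit error rate (BER). They went on to prove equality of the symbol error rates (SERs) for the kernel
$$
K(\alpha)=\begin{bmatrix}1&0\\ \alpha&1\end{bmatrix}
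$$
over $\Fq$. Their theorem has three hypotheses: the kernel is $K(\alpha)$, the channel is symmetric under all affine maps of $\Fq$, and the information set is closed under increasing binary digits. For the last hypothesis they gave an example of length two showing that it cannot simply be dropped.

Related work has concentrated on automorphisms. Further permutations that commute with the binary SC decoder were studied in \cite{Pillet21}, and the affine ones were classified in \cite{Ye22}. Affine automorphisms of codes from Reed--Solomon kernels were studied in \cite{Camps24}. Symmetry is a standard way to prove that coordinates behave alike; see for example \cite{Kudekar17}. However, the absence of a symmetry does not by itself show that two SERs differ, because an SER is an average over all channel outputs. We know of no earlier equal-SER theorem for general kernels, and of no general converse.

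We give a necessary and sufficient condition for each of the three hypotheses. Fix a subgroup $H$ of $\Fq^*$, and consider the channels that are symmetric under translations and under multiplication by $H$. Theorem~\ref{thm:main} says that a kernel gives equal SERs for all these channels, all lengths and all closed information sets exactly when a certain group of $\ell\times\ell$ monomial matrices is transitive. For $K(\alpha)$ the criterion is $\alpha^2\in H$, and the theorem of \cite{LYH22} is the case $H=\Fq^*$. Theorem~\ref{thm:sets} says that for $K(\alpha)$ \emph{every} information set that is not closed gives unequal SERs on erasure channels with small erasure probability. The sufficiency proof is short. Most of our work goes into the two converses.

The motivation of \cite{LYH22} was Ar{\i}kan's experimental finding \cite{Arikan11} that systematic encoding lowers the BER. We show that this is not true of all polar codes. It fails for the $(512,257)$ polar code on every binary symmetric channel with sufficiently small positive crossover probability.

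Section~\ref{sect:2} fixes the notation and states the main results, and Section~\ref{sect:3} proves them. Section~\ref{sect:4} treats systematic encoding. The Appendix contains a degradation argument for Reed--Solomon kernels.

\section{Background and the main results}\label{sect:2}

We write $[n]=\{0,1,\dots,n-1\}$. Vectors are row vectors, and channels are memoryless with finite output alphabets. Let $H$ be a subgroup of $\Fq^*$. A channel $W:\Fq\to\cY$ is \emph{$H$-symmetric} if for all $h\in H$ and $b\in\Fq$ there is a permutation $\pi$ of $\cY$ such that
$$
W(\pi(y)|hx+b)=W(y|x)\qquad\text{for all }x\in\Fq,\ y\in\cY .
$$
The channels called $\Fq$-symmetric in \cite{LYH22} are those with $H=\Fq^*$. A smaller $H$ gives a larger class of channels. The $q$-ary erasure channel $\qEC(\epsilon)$ belongs to all these classes.

A \emph{kernel} is an invertible $\ell\times\ell$ matrix $K$ over $\Fq$, where $\ell\ge2$. Its rows are $K_0,\dots,K_{\ell-1}$, and its \emph{nested codes} are
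$$
D_a=\Span(K_a,\dots,K_{\ell-1})\quad(a\in[\ell]),\qquad D_\ell=\{0\}.
$$
Let $n=\ell^m$ and $\mathbf G_n=K^{\otimes m}$. If $i\in[n]$ has the $\ell$-ary expansion $i=\sum_r i_r\ell^r$, then row $i$ of $\mathbf G_n$ is $g_i=K_{i_{m-1}}\otimes\dots\otimes K_{i_0}$. We put $V_i=\Span(g_i,\dots,g_{n-1})$ and $V_n=\{0\}$. We write $i'\succeq i$ if $i'_r\ge i_r$ for all $r$, and we call $\cA\subseteq[n]$ \emph{closed} if
$$
i\in\cA\text{ and }i'\succeq i\quad\Longrightarrow\quad i'\in\cA .
$$
For $\ell=2$ this is the condition used in \cite{LYH22}.

Let $\cA\subseteq[n]$ be the information set, and let $\cC_\cA=\Span(g_i:i\in\cA)$. The transmitted codeword is $\bar x=\bar u\mathbf G_n$, where the frozen symbols $\bar u_i$, $i\notin\cA$, are known to the receiver. The synthetic channels are
$$
W_i^{(n)}(y,u_0,\dots,u_{i-1}|u_i)=\frac1{q^{n-1}}\sum_{u_{i+1},\dots,u_{n-1}}W^n(y|u\mathbf G_n).
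$$
For $i=0,1,\dots,n-1$ in turn, the SC decoder sets $\hat u_i=\bar u_i$ if $i\notin\cA$. If $i\in\cA$, it draws $\hat u_i$ uniformly from the maximizers of $W_i^{(n)}(y,\hat u_0,\dots,\hat u_{i-1}|\cdot)$. This is the rule of \cite{LYH22}. In particular, $\hat u_i$ is uniform on $\Fq$ if all $q$ values are zero. The decoded codeword is $\hat x=\hat u\mathbf G_n$, and
$$
\SER_j(\cA,W)=\bP(\hat x_j\ne\bar x_j).
$$
By Lemma~\ref{lm:law} below, this number does not depend on $\bar u$ when $W$ is $H$-symmetric.

Let $\cM_\ell(H)$ be the group of $\ell\times\ell$ monomial matrices whose nonzero entries lie in $H$. Such a matrix permutes the coordinates and rescales them. Define
$$
\Gamma_H(K)=\{P\in\cM_\ell(H): D_aP=D_a\text{ for all }a\}.
$$
We call $K$ \emph{$H$-transitive} if the permutations underlying $\Gamma_H(K)$ act transitively on $[\ell]$. Our main result is the following.

\begin{theorem}\label{thm:main}
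For every kernel $K$ over $\Fq$ and every subgroup $H$ of $\Fq^*$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $n=\ell^m$, every closed $\cA\subseteq[n]$ and every $H$-symmetric channel $W$,
$$
\SER_0(\cA,W)=\SER_1(\cA,W)=\dots=\SER_{n-1}(\cA,W).
$$
\item[(b)] $K$ is $H$-transitive.
\end{enumerate}
\end{theorem}

Condition (b) is easy to apply. For $S\subseteq\Fq$ of size $\ell\ge2$, the \emph{Reed--Solomon kernel on $S$} has the rows $K_a=(s^{\ell-1-a})_{s\in S}$; see \cite{Mori14}.

\begin{corollary}\label{cor:1}
\leavevmode
\begin{enumerate}
\item[(i)] For $\alpha\in\Fq^*$, the kernel $K(\alpha)$ satisfies (a) if and only if $\alpha^2\in H$.
\item[(ii)] The Reed--Solomon kernel on a subgroup of $(\Fq,+)$ or of $\Fq^*$ satisfies (a) for every $H$.
\item[(iii)] For each $H$, an $\ell\times\ell$ kernel satisfying (a) exists if and only if every prime factor of $\ell$ divides $q(q-1)$. For $q=2$ this means that $\ell$ is a power of two.
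\end{enumerate}
\end{corollary}
\begin{proof}
(i) The map $(x_0,x_1)\mapsto(hx_1,h'x_0)$ preserves $D_1=\Span((\alpha,1))$ if and only if $h=h'\alpha^2$.

(ii) The code $D_a$ consists of the evaluations of polynomials of degree less than $\ell-a$. The substitutions $s\mapsto s+t$, respectively $s\mapsto ts$, with $t\in S$ preserve degrees and act transitively on $S$.

(iii) For $P\in\Gamma_H(K)$ the matrix $KPK^{-1}$ is upper triangular. Hence $|\Gamma_H(K)|$ divides $(q-1)^\ell q^{\ell(\ell-1)/2}$, while transitivity makes $|\Gamma_H(K)|$ a multiple of $\ell$. Conversely, each prime factor of $q(q-1)$ is the size of a kernel in (ii). A Kronecker product of $H$-transitive kernels is $H$-transitive, because a Kronecker product of upper triangular matrices is upper triangular.
\end{proof}

The next lemma shows that part (ii) applies to the information sets that the polar construction selects on $\Fq^*$-symmetric channels.

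\begin{lemma}\label{lm:RS}
Let $K$ be a Reed--Solomon kernel and let $W$ be $\Fq^*$-symmetric. For any $k$, take the $k$ indices whose synthetic channels have the smallest error probabilities, preferring larger indices in case of equality. This set is closed.
\end{lemma}

We do not claim this lemma as new. Closure under divisibility of monomials is due to Bardet et al.\ \cite{Bardet16} in the binary case and to Camps et al.\ \cite{Camps20} for kernels of this type. The Appendix has a proof in our notation.

For the $2\times2$ kernel we can also decide exactly which information sets give equal SERs.

\begin{theorem}\label{thm:sets}
Let $K=K(\alpha)$ with $\alpha\in\Fq^*$, and let $n=2^m$. If $\cA\subseteq[n]$ is not closed, then
$$
\SER_0(\cA,\qEC(\epsilon))>\SER_{n-1}(\cA,\qEC(\epsilon))
$$
for all sufficiently small $\epsilon>0$, and the two sides differ for all but finitely many $\epsilon\in(0,1)$. Consequently, when $\alpha^2\in H$, an information set gives equal SERs on all $H$-symmetric channels if and only if it is closed.
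\end{theorem}

\section{Proof of the main results}\label{sect:3}

\subsection{The distribution of the error vector}

A \emph{table} is an array $\lambda=(\lambda_j(s))_{j\in[n],s\in\Fq}$ of nonnegative numbers. For $x\in\Fq^n$ and $E\subseteq\Fq^n$ we write
$$
\lambda(x)=\prod_{j}\lambda_j(x_j),\qquad \lambda(E)=\sum_{x\in E}\lambda(x).
$$
An output vector $y$ has the table $\lambda^y_j(s)=W(y_j|s)$.

The coset $x+V_i$ is the union of the $q$ cosets $x+bg_i+V_{i+1}$, $b\in\Fq$. Suppose that exactly $t$ of them maximize $\lambda(\cdot)$. Put $\omega_i(x,\lambda)=1/t$ if $x+V_{i+1}$ is one of these, and $\omega_i(x,\lambda)=0$ otherwise. Define
\begin{equation}\label{eq:w}
\omega(x,\lambda)=\prod_{i\in\cA}\omega_i(x,\lambda),\qquad
w(e)=\sum_{y\in\cY^n}W^n(y|0)\,\omega(e,\lambda^y).
\end{equation}
The decoding rule says that
\begin{equation}\label{eq:rule}
\bP(\hat x=x\mid y)=\omega(x,\lambda^y)\,\one[x\in\bar x+\cC_\cA].
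\end{equation}
Note that $w$ is defined on all of $\Fq^n$, and not only on the code. The first part of the next lemma is the usual reduction to the all-zero codeword \cite{Arikan09,LYH22}. The second part applies even to matrices that do not preserve the code.

\begin{lemma}\label{lm:law}
Let $W$ be $H$-symmetric and let $\cA$ be arbitrary. For every $\bar u$ and every $e\in\Fq^n$,
$$
\bP(\hat x-\bar x=e)=w(e)\,\one[e\in\cC_\cA].
$$
Moreover, $w(eP)=w(e)$ for all $P\in\Gamma_H(\mathbf G_n)$.
\end{lemma}
\begin{proof}
Let $P\in\Gamma_H(\mathbf G_n)$, $v\in\Fq^n$ and $\tau(x)=xP+v$. By $H$-symmetry there is a permutation $\pi$ of $\cY^n$ with $W^n(\pi(y)|\tau(x))=W^n(y|x)$ for all $x,y$. Since $\tau$ maps cosets of $V_i$ to cosets of $V_i$ for every $i$, we have $\omega(\tau(e),\lambda^{\pi(y)})=\omega(e,\lambda^y)$. Therefore
$$
\sum_yW^n(y|v)\,\omega(eP+v,\lambda^y)=w(e).
$$
For the first claim take $P=I$, $v=\bar x$ and use \eqref{eq:rule}. For the second take $v=0$.
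\end{proof}

\begin{lemma}\label{lm:suff}
Let $K$ be $H$-transitive, let $W$ be $H$-symmetric, and define $w$ by \eqref{eq:w} from an arbitrary set $\cA$. For every closed set $\cB$, the sum $\sum_{e\in\cC_\cB}w(e)\one[e_j\ne0]$ does not depend on $j$.
\end{lemma}
\begin{proof}
Let $P=P_{m-1}\otimes\dots\otimes P_0$ with all $P_r\in\Gamma_H(K)$. Since $K_aP_r\in D_a$, the vector $g_iP$ is a linear combination of rows $g_{i'}$ with $i'\succeq i$. Hence $P\in\Gamma_H(\mathbf G_n)$ and $\cC_\cB P=\cC_\cB$. Given $j$ and $j'$, choose $P_r$ to move the digit $j_r$ to $j'_r$. Then $e_j\ne0$ if and only if $(eP)_{j'}\ne0$. Now substitute $eP$ for $e$ and apply Lemma~\ref{lm:law}.
\end{proof}

Taking $\cB=\cA$ proves that (b) implies (a) in Theorem~\ref{thm:main}.

The converse takes three steps. We first turn equality of two SERs into an identity that holds for each individual table. We then construct a table at which all the decisions along one decoding path are tied, and no other relevant comparison is. Finally, we take an alternating sum of the identity around this table. Only symmetries of the nested codes survive in that sum.

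\subsection{Two consequences of equal SER}

For a set $J$ of coordinates, let $U_J$ be the space of vectors supported in $J$. If $0$ is sent over the $\qEC$ and the coordinates in $J$ are erased, then $\lambda^y(\cdot)$ is a positive multiple of the indicator $\one_{U_J}$. All cosets of a given subspace that meet $U_J$ meet it in the same number of points. Thus at an information index the decoder chooses uniformly among the $q$ cosets that meet $U_J$, if there are any.

For a table $\nu$ of length $\ell$ and a set $E\subseteq\Fq^\ell$, we regard $\nu(E)$ as a real polynomial in the variables $\nu_j(s)$.

\begin{lemma}\label{lm:coprime}
Suppose that $K$ satisfies (a). Then the following hold.
\begin{enumerate}
\item[(i)] Neither $K_{\ell-1}$ nor a vector spanning $D_1^\perp$ has a zero entry.
\item[(ii)] For any $c\in\Fq^\ell$, put $E_{a,b}=c+bK_a+D_{a+1}$, where $a\in[\ell]$ and $b\in\Fq$. The $\ell q$ polynomials $\nu(E_{a,b})$ are pairwise coprime.
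\end{enumerate}
\end{lemma}
\begin{proof}
Say that two subsets of $\Fq^\ell$ \emph{share a factor} if they can be written as $R\times R'$ and $R\times R''$, where $R\subseteq\Fq^B$ for some nonempty $B\subseteq[\ell]$. We claim that $D_a$ and $D_{a'}$ share no factor when $a<a'\le\ell$.

Take $m=1$, $W=\qEC(1/2)$ and the closed set $\{a,\dots,\ell-1\}$. If $0$ is sent and $J$ is erased, the decoder outputs a uniform word of $D_a\cap U_J$. So the SER at $j$ is
$$
s_j(a)=(1-1/q)\,\bP\big(\text{some word of }D_a\cap U_J\text{ is nonzero at }j\big).
$$
By (a), $s_j(a)$ does not depend on $j$. This is also true for $a=\ell$, where it is $0$. If $D_a$ and $D_{a'}$ share a factor on $B$, then $s_j(a)=s_j(a')$ for $j\in B$, and hence for all $j$. Now choose $x\in D_a\setminus D_{a'}$ with minimal support $J$. Then $D_{a'}\cap U_J=\{0\}$, since otherwise we could shrink the support of $x$ by subtracting a word of $D_{a'}$. As $D_{a'}\subseteq D_a$, this gives $s_j(a)>s_j(a')$ for $j\in J$. The claim follows.

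A zero entry at $j$ in (i) would make $D_{\ell-1}$ and $D_\ell$, or $D_0$ and $D_1$, share a factor on $\{j\}$. This proves (i).

The polynomial $\nu(E)$ is homogeneous of degree one in the variables of each coordinate. A nonconstant divisor therefore has degree one in the coordinates of some nonempty set $B$ and does not involve the others. Its cofactor involves only the others. So $E=R\times R'$, where $R\subseteq\Fq^B$ lists the monomials of the divisor. Thus if two of the polynomials in (ii) are not coprime, the corresponding sets $E_{a,b}$ and $E_{a',b'}$ share a factor on some $B$. Their direction spaces $D_{a+1}$ and $D_{a'+1}$ then share a factor on $B$, so $a=a'$ and $b\neq b'$. In that case we can choose one point in each of the two sets so that they agree on $B$. Their difference vanishes on $B$ and, together with $D_{a+1}$, spans $D_a$. So $D_a$ and $D_{a+1}$ share a factor, a contradiction.
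\end{proof}

Call a table with positive entries \emph{generic} if the numbers $\lambda(E)$, $E\subseteq\Fq^n$, are all different. The generic tables are open and dense among the positive ones. For a monomial matrix $P$ and $v\in\Fq^n$, let $\lambda^{P,v}$ be the rearranged table with $\lambda^{P,v}(x)=\lambda(xP+v)$.

\begin{lemma}\label{lm:pointwise}
Fix $K$, $\cA$ and $j,j'\in[n]$. Suppose that $\SER_j(\cA,W)=\SER_{j'}(\cA,W)$ for all $H$-symmetric $W$. Put $\varphi(x)=\one[x_j=0]-\one[x_{j'}=0]$. Then every generic table $\lambda$ satisfies
\begin{equation}\label{eq:pointwise}
\sum_{P\in\cM_n(H)}\ \sum_{x\in\cC_\cA}\varphi(x)\,\omega(x,\lambda^{P,0})=0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\lambda$ be any positive table and let $\theta_0,\dots,\theta_{n-1}>0$. Define a channel with output alphabet $[n]\times H\times\Fq$ by
$$
W(t,h,b|x)=\theta_t\lambda_t(hx+b)/\Theta,\qquad \Theta=|H|\sum_{t,s}\theta_t\lambda_t(s).
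$$
It is $H$-symmetric because $W(t,h,b|h'x+b')=W(t,hh',hb'+b|x)$. By the hypothesis and Lemma~\ref{lm:law},
$$
\Theta^n\sum_{x\in\cC_\cA}\varphi(x)w(x)=0 .
$$
Multiplying all entries of a table at one coordinate by a positive constant does not change $\omega$. So the left side is a polynomial in $\theta_0,\dots,\theta_{n-1}$, and all its coefficients vanish.

The coefficient of $\theta_0\theta_1\cdots\theta_{n-1}$ comes from the output vectors whose $n$ labels $t$ are all different. These correspond bijectively to the pairs $(P,v)\in\cM_n(H)\times\Fq^n$, in such a way that $\Theta^nW^n(y|x)=\theta_0\cdots\theta_{n-1}\lambda(xP+v)$. Hence
$$
\sum_{v\in\Fq^n}\lambda(v)F_v(\lambda)=0,\qquad\text{where }F_v(\lambda)=\sum_{P\in\cM_n(H)}\sum_{x\in\cC_\cA}\varphi(x)\,\omega(x,\lambda^{P,v}).
$$
This holds for every positive $\lambda$. Near a generic table each $F_v$ is constant. The distinct monomials $\lambda(v)$ are linearly independent on every nonempty open set, so each of these constants is zero. The case $v=0$ is \eqref{eq:pointwise}.
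\end{proof}

\subsection{A table with prescribed ties}

In this subsection $K$ satisfies (a). Put $L=\ell^{m-1}$ and view $x\in\Fq^n$ as an $\ell\times L$ array, with $x_{jL+t}$ in row $j$ and column $t$. Then $V_{aL}$ is the space of arrays whose columns all lie in $D_a$. Let $\xi=K_{\ell-1}^{\otimes(m-1)}\in\Fq^L$. It has no zero entry, by Lemma~\ref{lm:coprime}. Fix $c\in\Fq^\ell$ and define
\begin{equation}\label{eq:S}
S_{a,b}=(c+bK_a)\otimes\xi+V_{(a+1)L}\qquad(a\in[\ell],\ b\in\Fq).
\end{equation}
Thus $S_{a,b}$ is the set of arrays whose column $t$ lies in $\xi_tE_{a,b}$ for every $t$. Let $N=\ell(q-1)$, and let $\Psi$ be the map from positive tables to $\bR^N$ with components
$$
\Psi_{a,b}(\lambda)=\log\lambda(S_{a,b})-\log\lambda(S_{a,0})\qquad(a\in[\ell],\ b\ne0).
$$
Call a pair $(E,E')$ of disjoint nonempty subsets of $\Fq^n$ \emph{admissible} if there is a partition of the $n$ coordinates into blocks of size $\ell$ over which both sets are Cartesian products.

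\begin{lemma}\label{lm:ties}
If $m$ is large enough, there is a positive table $\lambda^*$ such that
\begin{enumerate}
\item[(i)] $\Psi(\lambda^*)=0$ and the differential $d\Psi(\lambda^*)$ is onto;
\item[(ii)] every admissible pair with $\lambda^*(E)=\lambda^*(E')$ has the form $(S_{a,b},S_{a,b'})$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the following standard fact twice. If $f_1,f_2,\dots$ are finitely many pairwise non-proportional irreducible real polynomials and $\sum_i\gamma_i\log|f_i|$ is constant on a nonempty open set, then all $\gamma_i$ are zero. Indeed, differentiating in a variable that occurs in $f_i$ and clearing denominators shows that $f_i$ divides $\gamma_i\,\partial f_i$.

{\bf Step 1) A manifold on which (i) holds.}
For column $t$ use the variables $\nu^{(t)}_j(s)=\lambda_{jL+t}(\xi_ts)$. Then
$$
\lambda(S_{a,b})=\prod_t\nu^{(t)}(E_{a,b}),\qquad \Psi(\lambda)=\sum_t\psi(\nu^{(t)}),
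$$
where $\psi_{a,b}(\nu)=\log\nu(E_{a,b})-\log\nu(E_{a,0})$. By Lemma~\ref{lm:coprime}(ii) and the fact above, no nontrivial linear combination of the components of $\psi$ is constant. So the images of the maps $d\psi(\nu)$, over all positive $\nu$, span $\bR^N$. Choose $N$ positive tables of length $\ell$ whose images already span $\bR^N$.

Let $T$ be the least power of $\ell$ with $T\ge Nq^\ell$. Form a list $z^\circ$ of $T$ tables by taking all $q^\ell$ translates $x\mapsto\nu(x+v)$ of each chosen table $\nu$, and padding with all-one tables. For a list $z$ of $T$ positive tables, let $\chi(z)$ be the sum of $\psi$ over the list. Since $E_{a,b}$ is a translate of $E_{a,0}$, the sum of $\psi$ over all translates of a table is zero, and $\psi$ vanishes at the all-one table. Hence $\chi(z^\circ)=0$, and $d\chi(z^\circ)$ is onto.

Put $\Delta=T\ell^2$, and take $m$ so large that $M=L/T>\Delta^2$. Divide the columns into $M$ groups of $T$ columns. Then $\lambda=(z_1,\dots,z_M)$ and $\Psi(\lambda)=\sum_s\chi(z_s)$. Let $\lambda^\circ=(z^\circ,\dots,z^\circ)$. A small connected neighborhood $\cX$ of $\lambda^\circ$ in $\{\Psi=0\}$ is a real analytic manifold, and (i) holds at all its points.

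Now let $(E,E')$ be an admissible pair for which $Y(\lambda)=\log\lambda(E)-\log\lambda(E')$ vanishes identically on $\cX$. In the next two steps we show that it has the form in (ii).

{\bf Step 2) $Y$ is a linear combination of the components of $\Psi$.}
At each point of $\cX$ the differential $dY$ vanishes on the kernel of $d\Psi$. So $dY=\mu\,d\Psi$ for some $\mu=\mu(\lambda)\in\bR^N$. Writing $\partial_s$ for the differential in $z_s$, we have
\begin{equation}\label{eq:lagrange}
\partial_sY(\lambda)=\mu(\lambda)\,d\chi(z_s)\qquad(\lambda\in\cX,\ 1\le s\le M).
\end{equation}
The function $Y$ is a sum of terms, each depending on one block of the partition. Let $\cN(s)$ be the set of groups that meet a block which meets group $s$. Then $s\in\cN(s)$, $|\cN(s)|\le\Delta$, the relation $s'\in\cN(s)$ is symmetric, and $\partial_sY$ depends only on the groups in $\cN(s)$.

Fix $s$. Since $M>\Delta^2\ge2\Delta$, there is a group $s'$ with $\cN(s')\cap\cN(s)=\emptyset$, and a group $s''$ outside $\cN(s)\cup\cN(s')$. Give the groups in $\cN(s)$ arbitrary values close to $z^\circ$, and keep all other groups except $s''$ at $z^\circ$. By the implicit function theorem we can choose $z_{s''}$ so that the resulting table $\lambda$ lies in $\cX$. Both $\partial_{s'}Y$ and $d\chi(z_{s'})$ take the same value at $\lambda$ as at $\lambda^\circ$. As $d\chi(z^\circ)$ is onto, \eqref{eq:lagrange} for $s'$ gives $\mu(\lambda)=\mu(\lambda^\circ)$. Then \eqref{eq:lagrange} for $s$ gives
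$$
\partial_sY=\mu(\lambda^\circ)\,d\chi(z_s).
$$
Both sides depend only on the groups in $\cN(s)$, whose values were arbitrary. So this identity holds for all tables near $\lambda^\circ$, whether or not they lie in $\cX$. Since $s$ was arbitrary, $Y-\mu(\lambda^\circ)\cdot\Psi$ is constant near $\lambda^\circ$.

{\bf Step 3) Identifying the pair.}
By Step 2, on an open set we have
$$
\log\lambda(E)-\log\lambda(E')=\sum_{a\in[\ell]}\sum_{b\in\Fq}\gamma_{a,b}\log\lambda(S_{a,b})+\text{const},\qquad \sum_{b}\gamma_{a,b}=0\ \text{ for each }a.
$$
The polynomials $\lambda(S_{a,b})$ are squarefree because they are multilinear, and they are pairwise coprime by Lemma~\ref{lm:coprime}(ii). Compare the coefficients of the irreducible factors on the two sides. If $\gamma_{a,b}>0$, then every irreducible factor of $\lambda(S_{a,b})$ divides $\lambda(E)$. Both polynomials have degree $n$, so they are proportional, and $E=S_{a,b}$. In the same way, $\gamma_{a,b}<0$ implies $E'=S_{a,b}$. The left side is not constant, so there are $a,b,b'$ with $\gamma_{a,b}>0>\gamma_{a,b'}$. Hence $(E,E')=(S_{a,b},S_{a,b'})$.

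For each of the finitely many other admissible pairs, $Y$ is therefore a nonzero analytic function on the connected manifold $\cX$, and its zero set is nowhere dense in $\cX$. Any $\lambda^*\in\cX$ outside these zero sets has the required properties.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to show that (a) implies (b). Suppose that (a) holds and that $\Gamma_H(K)$ has an orbit $O\ne[\ell]$. Let $c\in\Fq^\ell$ be zero on $O$ and equal to $-K_{\ell-1}$ outside $O$, and put $c'=c+K_{\ell-1}$. By Lemma~\ref{lm:coprime}(i), $c$ vanishes exactly on $O$, and $c'$ vanishes exactly outside $O$. Use this $c$ in \eqref{eq:S}, and take $m$ and $\lambda^*$ from Lemma~\ref{lm:ties}. The set
$$
\cA=\{aL+L-1:a\in[\ell]\}
$$
is closed, and $g_{aL+L-1}=K_a\otimes\xi$. Choose a coordinate $j$ whose row is in $O$ and a coordinate $j'$ whose row is not. By (a), the identity \eqref{eq:pointwise} holds for these $\cA,j,j'$.

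By Lemma~\ref{lm:ties}(i), $\Psi$ maps every neighborhood of $\lambda^*$ onto a neighborhood of $0$. So for each $\sigma\in\{0,1\}^\ell$ there is a generic table $\lambda_\sigma$ near $\lambda^*$ under which $S_{a,\sigma_a}$ is the most likely of the sets $S_{a,b}$, $b\in\Fq$, for every $a$. We take these tables so close to $\lambda^*$ that all strict inequalities between admissible pairs at $\lambda^*$ remain true. An alternating sum of \eqref{eq:pointwise} gives
\begin{equation}\label{eq:alt}
\sum_{P\in\cM_n(H)}\sum_{x\in\cC_\cA}\varphi(x)\,\Omega(P,x)=0,\qquad
\Omega(P,x)=\sum_{\sigma\in\{0,1\}^\ell}(-1)^{\sigma_0+\dots+\sigma_{\ell-1}}\,\omega(x,\lambda_\sigma^{P,0}).
\end{equation}

Fix $(P,x)$. The factor of $\omega(x,\lambda_\sigma^{P,0})$ with index $aL+L-1$ is the indicator that $Q_{a,0}$ is the most likely, under $\lambda_\sigma$, of the sets
$$
Q_{a,b}=(x+bK_a\otimes\xi+V_{(a+1)L})P\qquad(b\in\Fq).
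$$
Any two of these sets form an admissible pair. There are two cases.

{\bf Case 1)} No two of them are tied at $\lambda^*$. Then the factor does not depend on $\sigma$.

{\bf Case 2)} Two of them are tied at $\lambda^*$. By Lemma~\ref{lm:ties}(ii) they are $S_{a',b}$ and $S_{a',b'}$, and comparing cardinalities gives $a'=a$. Two members determine such a family, since the family consists of all their translates inside the affine hull of their union. So $\{Q_{a,b}\}_b=\{S_{a,b}\}_b$. In particular $V_{(a+1)L}P=V_{(a+1)L}$, and the factor equals $\one[Q_{a,0}=S_{a,\sigma_a}]$.

In both cases the factor depends on $\sigma$ only through $\sigma_a$. Thus $\Omega(P,x)=0$ unless Case 2 holds for every $a$, and then
$$
\Omega(P,x)=\prod_{a\in[\ell]}\big(\one[Q_{a,0}=S_{a,0}]-\one[Q_{a,0}=S_{a,1}]\big).
$$
Suppose that $\Omega(P,x)\ne0$. The factor $a=\ell-1$ shows that $xP$ is $c\otimes\xi$ or $c'\otimes\xi$. Both points lie in $S_{a,0}$ for every $a<\ell-1$, so all other factors equal $1$. Hence $\Omega(P,x)=1$ if $xP=c\otimes\xi$, and $\Omega(P,x)=-1$ if $xP=c'\otimes\xi$.

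Moreover, $P$ preserves $V_{aL}$ for every $a$. By Lemma~\ref{lm:coprime}(i), the minimal supports of the nonzero words of $V_L^\perp$ are exactly the $L$ columns. So $P$ permutes the columns. It carries each column to its image by a matrix in $\cM_\ell(H)$ that preserves every $D_a$, that is, by an element of $\Gamma_H(K)$. Therefore $P$ preserves the set of coordinates whose row is in $O$. If $xP=c\otimes\xi$, it follows that $x_j=0\ne x_{j'}$ and $\varphi(x)=1$. If $xP=c'\otimes\xi$, it follows that $\varphi(x)=-1$.

So every nonzero term in \eqref{eq:alt} equals $1$. The term with $P=I$ and $x=c\otimes\xi$ is nonzero. This contradicts \eqref{eq:alt} and proves Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:sets}}

Let $K=K(\alpha)$, and let $\wt(i)$ be the number of ones in the binary expansion of $i$. Entry $j$ of $g_i$ is $\alpha^{\wt(i)-\wt(j)}\one[i\succeq j]$. We use the polynomial description of \cite{Bardet16}. Identify the coordinate $j$ with the point $z\in\{0,1\}^m$ given by $z_r=1-j_r$, and the row $i$ with the set $S=\{r:i_r=0\}$. After rescaling rows and coordinates, which changes no supports, $g_i$ is the evaluation of the monomial $z^S=\prod_{r\in S}z_r$. The coordinate $n-1$ is the point $z=0$.

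The set $\cA$ becomes a family $\cF$ of subsets of $[m]$. Let $\cF^\circ$ consist of the sets $S$ all of whose subsets, including $S$, lie in $\cF$. The corresponding set $\cA^\circ\subseteq\cA$ is closed. Since $\cA$ is not closed, we can define
$$
d=\max\{|S|:S\in\cF\setminus\cF^\circ\},\qquad \delta=2^{m-d}.
$$
The next lemma refines the usual proof of the minimum distance of Reed--Muller codes.

\begin{lemma}\label{lm:weight}
Every $e\in\cC_\cA\setminus\cC_{\cA^\circ}$ has Hamming weight at least $\delta$. If its weight is $\delta$, then $e_{n-1}=0$.
\end{lemma}
\begin{proof}
Let $f$ be the multilinear polynomial of $e$. It has a monomial outside $\cF^\circ$. Since $\cF^\circ$ is closed under taking subsets, some inclusion-maximal monomial $z^S$ of $f$ has $S\in\cF\setminus\cF^\circ$. However we fix the variables outside $S$, the coefficient of $z^S$ is unchanged. So $f$ is nonzero somewhere on each of these $2^{m-|S|}\ge\delta$ disjoint subcubes.

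If the weight is $\delta$, then $f$ is nonzero at exactly one point of each subcube. Suppose in addition that $f(0)\ne0$. Setting the variables outside $S$ to zero then turns $f$ into $f(0)\prod_{r\in S}(1-z_r)$. So $f$ contains $z^{S'}$ for every $S'\subseteq S$. This gives $S\in\cF^\circ$, a contradiction.
\end{proof}

Let $W=\qEC(\epsilon)$ with $0<\epsilon<1$. If $n-1\notin\cA$, then $\SER_{n-1}=0$. On the other hand $\SER_0>0$, because $\cA\neq\emptyset$, every row is nonzero at coordinate $0$, and the decoder outputs a uniform codeword when everything is erased.

Now suppose that $n-1\in\cA$, so that $n-1\in\cA^\circ$. Put $\mathcal E=\cC_\cA\setminus\cC_{\cA^\circ}$ and $\phi(e)=\one[e_0\ne0]-\one[e_{n-1}\ne0]$. The kernel is $\Fq^*$-transitive, so Lemma~\ref{lm:suff} with $\cB=\cA^\circ$ shows that the words of $\cC_{\cA^\circ}$ contribute equally to all SERs. Hence
\begin{equation}\label{eq:diff}
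\SER_0-\SER_{n-1}=\sum_{J\subseteq[n]}\epsilon^{|J|}(1-\epsilon)^{n-|J|}\sum_{e\in\mathcal E}\omega(e,\one_{U_J})\,\phi(e).
\end{equation}
The set $\mathcal E$ is a union of lines $e+\Fq g_{n-1}$. If a line misses $U_J$, then the last decision is a $q$-fold tie, and $\omega(\cdot,\one_{U_J})$ is constant on the line. Such a line contributes zero, because $g_{n-1}$ has no zero entry. If a line meets $U_J$, then $\omega(\cdot,\one_{U_J})$ vanishes at its points outside $U_J$. So we may restrict the inner sum in \eqref{eq:diff} to $\mathcal E\cap U_J$. For $e\in U_J$ we have $\omega(e,\one_{U_J})>0$, since every coset $e+V_{i+1}$ meets $U_J$.

By Lemma~\ref{lm:weight}, there are then no terms with $|J|<\delta$, and all terms with $|J|=\delta$ are nonnegative. At least one of them is positive: take the row $e=g_i$ given by a set $S\in\cF\setminus\cF^\circ$ of size $d$, and let $J$ be its support. Thus \eqref{eq:diff} is a polynomial of the form $\kappa\epsilon^\delta+O(\epsilon^{\delta+1})$ with $\kappa>0$. It is positive for small $\epsilon$ and has finitely many roots. The last statement of the theorem follows from this and Corollary~\ref{cor:1}(i). \qed

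\section{The connection to \cite{Arikan11}}\label{sect:4}

In this section $q=2$, $K=K(1)$, and $W=\BSC(\epsilon)$ is the binary symmetric channel with $0<\epsilon<1/2$. Let $\cA$ be closed, of size $k\ge1$. Let $P_x$ be the common BER of the codeword bits, which is the BER under systematic encoding. Let $P_u=\frac1k\sum_{i\in\cA}\bP(\hat u_i\ne\bar u_i)$ be the BER under non-systematic encoding. The simulations in \cite{Arikan11} show $P_u>P_x$. This gain has been studied through a statistical model \cite{LZH15} and through union bounds \cite{Wu22}, and \cite{LYH22} asks for a rigorous explanation.

The gain has a simple upper bound. Since $u_i=\sum_{j\succeq i}x_j$, the $i$th message bit has BER at most $2^{m-\wt(i)}P_x$. Summing over $i$ gives
\begin{equation}\label{eq:upper}
P_u/P_x\le3^m/k .
\end{equation}
We show that the exponent in \eqref{eq:upper} is optimal for closed sets of constant rate, and that the ratio can also tend to zero. Let $Z_i$ be the Bhattacharyya parameter of $W_i^{(n)}$.

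\begin{theorem}\label{thm:sys}
\leavevmode
\begin{enumerate}
\item[(i)] Let $m\ge3$ be odd and let $\cA=\{i:\wt(i)>m/2\}\cup\{n-2^{(m+1)/2}\}$. For all sufficiently small $\epsilon$, this set consists of $n/2+1$ indices with the smallest $Z_i$. Moreover,
$$
\lim_{\epsilon\to0}\frac{P_u}{P_x}=\frac{3^{(m+1)/2}}{2^{m-1}+1}.
$$
The limit is $243/257$ for $m=9$, and it tends to $0$ as $m\to\infty$.
\item[(ii)] Fix $\epsilon$, a rate $R>0$ below the capacity of $W$, and $\gamma\in(0,1/2)$. There are closed sets $\cA$ such that, as $m\to\infty$, the rate tends to $R$, the block error probability tends to $0$, and
$$
P_u/P_x=\Theta\big(n^{(1-\gamma)\log_23-1}\big).
$$
\end{enumerate}
\end{theorem}

The exponents in (ii) fill the open interval from $-0.207\ldots$ to $0.584\ldots$, and the right endpoint is the exponent of \eqref{eq:upper}. Both parts rest on the following estimate.

\begin{lemma}\label{lm:block}
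Let $1\le d<m$, and suppose that the closed set $\cA$ contains $\cB=\{n-2^d,\dots,n-1\}$. Let $\theta$ be the error probability of majority decoding, with fair tie-breaking, for the repetition code of length $\delta=2^{m-d}$ on $W$. Let $\eta=\sum_{i\in\cA\setminus\cB}Z_i$. Then
$$
|P_x-\theta|\le\eta,\qquad |kP_u-3^d\theta|\le5^d\theta^2+k\eta .
$$
\end{lemma}
\begin{proof}
Compare the SC decoder with the decoder that is told all $\bar u_i$ with $i\notin\cB$ and uses the same tie-breaking on $\cB$. By the union bound on the first error \cite{Arikan09}, their outputs differ with probability at most $\eta$.

Once the known bits are removed, the codeword consists of $\delta$ copies of $\bar u_\cB\mathbf G_{2^d}$. So the second decoder is the SC decoder of the rate-one code of length $2^d$, run on the combined likelihoods. Let $h$ be a vector of majority decisions, and let $J$ be the set of tied positions. After a shift by $h$, the normalized table is $\lambda_j(s)=(1+(-1)^st_j)/2$, where $t_j\ge0$ with equality exactly on $J$. For a subspace $V$, Fourier expansion gives
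$$
\lambda(v+V)=\frac1{|V^\perp|}\sum_{a\in V^\perp}(-1)^{a\cdot v}\prod_{j:a_j=1}t_j .
$$
This is maximal exactly when $v$ is orthogonal to $V^\perp\cap U_J^\perp$, that is, when $v+V$ meets $U_J$. Hence the decoder outputs a uniform word of $h+U_J$. Its $2^d$ bit errors are therefore independent, each with probability $\theta$. This proves the first bound.

For each $s$, exactly $\binom ds$ of the message bits in $\cB$ are sums of $2^s$ of these bits. Such a sum is wrong with probability between $2^s\theta-4^s\theta^2$ and $2^s\theta$. Summing over $s$ proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sys}]
We use three known facts. First, $Z(W^+)=Z(W)^2$ and $Z(W)\le Z(W^-)\le2Z(W)$ \cite{Arikan09}. Second, $Z_i$ does not increase when a zero digit of $i$ is changed to one, or is exchanged with a less significant one \cite{Bardet16,Schurch16}. Third, if $R$ is below capacity and $\beta<1/2$, then the sum of the $\lfloor Rn\rfloor$ smallest $Z_i$ is $o(2^{-n^\beta})$ \cite{AT09}.

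(i) Put $d=(m+1)/2$. For fixed $m$ and $\epsilon\to0$, the first fact gives $Z_i=\Theta(\epsilon^{2^{\wt(i)}/2})$. So the best $n/2$ indices are those with $\wt(i)>m/2$. By the second fact, $n-2^d$ is a best index of weight $(m-1)/2$. This proves the first claim. The set $\cA$ is closed and contains $\cB$. In Lemma~\ref{lm:block} we have $\theta=\Theta(\epsilon^{\delta/2})$ and $\eta=O(\epsilon^{\delta})$. Hence $P_u/P_x\to3^d/k$.

(ii) Put $d=m-\lceil\gamma m\rceil$, so that $n^\gamma\le\delta\le2n^\gamma$. Let $\cA$ be the union of $\cB$ and the $\lfloor Rn\rfloor$ indices with the smallest $Z_i$, preferring larger indices in case of equality. This set is closed by the second fact, and $k/n\to R$. We have $\epsilon^\delta\le\theta\le Z(W)^\delta$. The third fact with $\gamma<\beta<1/2$ gives $k\eta=o(\theta)$, and also $5^d\theta\to0$. So Lemma~\ref{lm:block} gives $P_u/P_x=(1+o(1))3^d/k$. The block error probability is at most $\eta+2^d\theta$, which tends to zero.
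\end{proof}

The codes in (ii) are polar codes with at most $o(n)$ extra information bits, while those in (i) are polar codes designed for the channel in use. Thus $P_u\ge P_x$ is not a general property of polar codes, and an explanation of the gain in \cite{Arikan11} must depend on the rate or the noise level. We have not determined $P_u/P_x$ for the standard polar code at a fixed rate and a fixed noise level.

\appendix

\begin{proof}[Proof of Lemma~\ref{lm:RS}]
Let $\widetilde W_i$ be the channel that, on input $b\in\Fq$, sends a uniform word of $bg_i+V_{i+1}$ through $W^n$. By translation symmetry, $\widetilde W_i$ and $W_i^{(n)}$ have the same error probability under maximum likelihood decoding. So it suffices to show that $\widetilde W_i$ is degraded with respect to $\widetilde W_{i'}$ when $i'$ is obtained from $i$ by increasing one digit $i_r$ by one.

The row $g_t$ is the evaluation on $S^m$ of the monomial in $s_0,\dots,s_{m-1}$ with exponents $\ell-1-t_0,\dots,\ell-1-t_{m-1}$. Consider coordinatewise multiplication by $s_r$. If $t_r\ge1$, it maps $g_t$ to $g_{t-\ell^r}$. If $t_r=0$, it maps $g_t$ into $V_t$, because $s^\ell$ agrees on $S$ with a polynomial of degree less than $\ell$. Hence it maps $g_{i'}$ to $g_i$, and $V_{i'+1}$ into $V_{i+1}$.

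Let $x\in bg_{i'}+V_{i'+1}$, and let $v$ be uniform on $V_{i+1}$. Then $s_rx+v$ is uniform on $bg_i+V_{i+1}$. From an output of $W^n$ on input $x$ we can produce an output on input $s_rx+v$ without knowing $x$. At the coordinates where $s_r\ne0$ we apply the symmetry of $W$. At those where $s_r=0$ the input is known, and we draw a fresh output. This is the required degradation.
\end{proof}

\end{document}
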